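# ON THE UNIVERSAL ASYMPTOTIC NORMALITY OF THE ERROR OF NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

We prove a Berry–Esseen inequality for the integrated error of the $k$–nearest neighbor regression estimate. It holds for every distribution with a bounded response, and the bias is included. Under Stone's conditions, the standardized $L_1$ error is asymptotically normal for all such distributions with nonzero noise if and only if $k=O(\log n)$. For the squared error the threshold is $\sqrt n$, up to a logarithmic factor. For the variation part of the $L_1$ error, Stone's conditions alone suffice.

**1. Introduction.** We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ and wish to estimate $m(x)=\mathbf E(Y\mid X=x)$. Write $\mu$ for the law of $X$. The $k$–nearest neighbor estimate $m_n(x)$ averages the responses of the $k$ observations closest to $x$. Stone (1977) proved that its $L_1(\mu)$ error $J_n$ tends to zero in probability for every distribution with $\mathbf E|Y|<\infty$ when

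$$k\to\infty,\qquad k/n\to0. \tag{1}$$

Devroye, Györfi, Krzyżak and Lugosi (1994) showed that for bounded $Y$, (1) even gives $\mathbf P\{J_n>\varepsilon\}\le e^{-cn\varepsilon^2}$ for large $n$, where $c$ depends only on $d$ and the bound on $Y$. So the error has a Gaussian tail bound whatever the distribution. We ask whether it also has a Gaussian limit law whatever the distribution. The closest earlier results are these.

1. For *density estimates*, the $L_1$ error is asymptotically normal under smoothness assumptions [Csörgő and Horváth (1988), Berlinet, Devroye and Györfi (1995)]. If the bias is removed, smoothness is not needed. See Beirlant, Györfi and Lugosi (1994) for histograms and Giné, Mason and Zaitsev (2003) for kernels.
2. For *kernel and partitioning regression estimates*, the squared error is asymptotically normal under regularity conditions [Hall (1984), Beirlant and Györfi (1998)].
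3. For *sums of nearest neighbor functionals*, Bickel and Breiman (1983) and Chatterjee (2008) proved central limit theorems with few assumptions on $\mu$. Chatterjee's bound contains a factor $k^4$, which confines $k$ to a small power of $n$.
4. For *nearest neighbor regression*, Györfi, Schäfer and Walk (2002) studied when the ratio of the error to its mean tends to one. Györfi, Pestov, Walk and Weiss (2026) give a recent account of the consistency theory. We know of no distribution-free limit law for $J_n$.

Section 2 shows that the error is nearly normal whenever its standard deviation exceeds $\sqrt k/n$, the contribution of one neighborhood, by logarithmic factors. Section 3 determines when this happens for all distributions. Section 4 computes the limiting variance when $X$ has a density. The main step is to show that the moment generating function of a truncated version of the error has no zeros in a large complex disk.

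Distance ties are broken by randomization, as in Devroye, Györfi, Krzyżak and Lugosi (1994). Attach independent uniform $[0,1]$ variables $Z_i$ to the data, and let $P$ be the law of $\xi_i=(X_i,Z_i,Y_i)$ and $\nu$ the law of $(X_i,Z_i)$. Closeness of $(x',z')$ to a query $w=(x,z)$ is measured by $(\|x'-x\|,|z'-z|)$, ordered lexicographically. Any remaining ties have probability zero and are broken by a fixed measurable order. Let $\bar m_n(w)$ be the average of $m(X_i)$ over the $k$ nearest neighbors of $w$. We study

$$J_n=\int|m_n-m|\,d\nu,\qquad I_n=\int(m_n-m)^2d\nu,\qquad V_n=\int|m_n-\bar m_n|\,d\nu .$$

The variation term $V_n$ is simply $J_n$ for the responses $e_i=Y_i-m(X_i)$.

Let $U_w(v)$ be the $\nu$-measure of the set of points at least as close to $w$ as $v$ is, and put $B_w(b)=\{v:U_w(v)\le b\}$. We apply this notation to observations by ignoring the response. The variables $U_w(\xi_i)$ are independent and uniform on $[0,1]$. If $R_w$ is the $k$th smallest of them, Chernoff's bound gives

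$$\mathbf P\{nR_w>t\}\le e^{-t/8},\qquad t\ge2k. \tag{2}$$

Throughout, $a=k/n$, $\Phi$ is the standard normal distribution function, and $\gamma=\gamma(d)$ is the constant of Lemma 1 below. The positive constants $c,C$ are absolute in Section 2. Afterward they may depend on $d$ and on the distribution.

**2. The normal approximation theorem.** The following inequality holds for all $1\le k\le n$ and all $\mu$ and $m$.

THEOREM 1. *Let $|Y|\le1$ and $F=\int\ell(w,m_n(w))\,\nu(dw)$, where $\ell$ is bounded and measurable and $\ell(w,\cdot)$ is 1-Lipschitz on $[-1,1]$. Suppose $s^2=\operatorname{Var}F>0$, and put $W=(F-\mathbf EF)/s$,*

$$\Lambda=1+\frac{\log n}{k},\qquad \varepsilon=\frac{\gamma\Lambda\sqrt k}{ns}\,\log\Big(2+\frac{\gamma\Lambda}{\sqrt n\,s}\Big).$$

*Then:*

(a) $\sup_x|\mathbf P\{W\le x\}-\Phi(x)|\le C\varepsilon$.

(b) *For $0\le x\le\min(\varepsilon^{-1/3},\sqrt k)$,*

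$$\left|\frac{\mathbf P\{W>x\}}{1-\Phi(x)}-1\right|\le C(1+x^3)\varepsilon .$$

REMARK 1 (The rate). If $k\ge\log n$ and $s^2$ is of order $1/n$, then $\varepsilon=O(\sqrt{k/n})$. This dependence on $k/n$ is optimal. Let $\mu$ be uniform on $N$ atoms, let $Y$ be an independent random sign, and let $n=Nk$. As $k\to\infty$, the standardized $J_n$ converges to a standardized sum of $N$ independent absolute values of normal variables. By the Edgeworth expansion, its distance from $\Phi$ is of order $N^{-1/2}$.

REMARK 2 (All limits are normal). We show in (7) that $\operatorname{Var}J_n\le C/n$. Hence, if $Y$ is bounded and $k/n\to0$, the sequence $\sqrt n(J_n-\mathbf EJ_n)$ is tight, and all its subsequential limits are centered normal laws, possibly degenerate.

REMARK 3 (The critical scale). In Section 3 we construct distributions for which $J_n$ has a nonnormal limit on the scale $\sqrt k/n$. Thus the scale at which Theorem 1 takes effect is correct up to logarithms.

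The proof uses four lemmas. The first is a variant of Lemmas 3 and 4 of Devroye, Györfi, Krzyżak and Lugosi (1994).

LEMMA 1. *There is $\gamma=\gamma(d)$ such that, for every $v$, the space $\mathbb R^d\times[0,1]$ splits into at most $\gamma/2$ parts, and any $w,w'$ in the same part satisfy*

$$U_w(w')\le U_w(v)\quad\text{or}\quad U_{w'}(w)\le U_{w'}(v).$$

*Consequently $\nu\{w:v\in B_w(b)\}\le\gamma b$ for all $v$ and $b$.*

PROOF. Let $v=(x_0,z_0)$. Split $\{x\ne x_0\}$ into cones at $x_0$ of angular diameter less than $\pi/3$, and split $\{x=x_0\}$ into $z\le z_0$ and $z>z_0$. Within one part, if $w'$ is at least as close to $v$ as $w$ is, then $w'$ is at least as close to $w$ as $v$ is. This proves the first claim. If $A$ is the intersection of one part with $\{w:v\in B_w(b)\}$, it follows that $\nu(A)^2\le2\int_A\nu(B_w(b))\,\nu(dw)\le2b\,\nu(A)$. □

For a finite multiset $\eta$ of observations, write $\eta+u$ for the result of adding $u$. Fix measurable weights $\lambda_w(u)\ge0$ such that

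$$\int\lambda_w(u)\,\nu(dw)\le\theta:=10^{-3}/\sqrt k\qquad\text{for all }u .$$

Let $\mathcal F$ be the class of functions $f(\eta)=\int\varphi_w(\eta)\,\nu(dw)$, where $\varphi$ is complex valued and jointly measurable, $\varphi_w(\varnothing)$ is bounded, and

(i) $|\varphi_w(\eta+u)-\varphi_w(\eta)|\le\lambda_w(u)$;

(ii) $\varphi_w(\eta+u)=\varphi_w(\eta)$ if $\eta$ contains $k$ points $v$ with $U_w(v)<U_w(u)$.

The class is convex and closed under $f\mapsto f^u:=f(\cdot+u)$. We define $f^\eta$ by iteration. For a probability measure $Q\ll P$, let $\mathcal Z_n(f,Q)=\mathbf Ee^{f(\eta)}$, where $\eta$ is a sample of size $n$ from $Q$.

LEMMA 2 (No zeros). *For all $n\ge0$, $f\in\mathcal F$ and $Q\ll P$, we have $\mathcal Z_n(f,Q)\ne0$.*

Barvinok (2024) proved such a result for sums of Lipschitz functions, each depending on a fixed small set of coordinates, and we borrow his induction. Here each $\varphi_w$ depends on all the observations, since its neighbors are selected by the data. This is why the induction must also range over $Q$.

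PROOF. Put $\delta=4\theta$ and $\mathcal D=\{e^\zeta:|\zeta|\le\delta\}$. This is a compact convex set, because $\delta\le1$. We prove by induction on $n$ that, for all $f,Q,u$,

$$\mathcal Z_n(f,Q)\ne0,\qquad \mathcal Z_n(f^u,Q)/\mathcal Z_n(f,Q)\in\mathcal D. \tag{3}$$

For $n=0$ this follows from (i). Assume it for all sizes below $n$. Since $\mathcal Z_j(f,Q)=\int\mathcal Z_{j-1}(f^u,Q)\,Q(du)$, we have for $1\le j\le n$

$$\frac{\mathcal Z_j(f,Q)}{\mathcal Z_{j-1}(f,Q)}\in\mathcal D,\qquad \frac{\mathcal Z_{j-1}(f^u,Q)}{\mathcal Z_j(f,Q)}=e^\zeta\ \text{ with }|\zeta|\le2\delta. \tag{4}$$

In particular $\mathcal Z_n(f,Q)\ne0$.

It now suffices to prove that, for every $w$ and every bounded function $h$ of the (at most) $k$ sample points nearest to $w$,

$$|\mathbf E\,he^f|\le4\|h\|_\infty|\mathcal Z_n(f,Q)|. \tag{5}$$

Indeed, apply (5) to $f_t=(1-t)f+tf^u$ and $h=\varphi_w(\cdot+u)-\varphi_w$, and integrate over $w$. This gives $|\frac d{dt}\log\mathcal Z_n(f_t,Q)|\le4\theta=\delta$ for $0\le t\le1$, which proves (3).

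Suppose first that $n>16k$. The law of $U_w$ under $Q$ is continuous. So for $0\le t<n$ there are increasing sublevel sets $S_t$ of $U_w$ with $Q(S_t)=t/n$. Put $Q_t=Q(\cdot\mid S_t^c)$. Let $T/n$ be the $Q$-measure of the set of points at least as close to $w$ as its $k$th neighbor. Then $T$ obeys the tail bound (2). We split the expectation in (5) at $T=16k$.

*The event $T\le16k$.* Write $S=S_{16k}$. The variable $h1_{\{T\le16k\}}$ is a function of $\eta\cap S$, and

$$\mathbf E(e^f\mid\eta\cap S)=G(\eta\cap S),\qquad G(\omega):=\mathcal Z_{n-|\omega|}(f^\omega,Q_{16k}).$$

By (4), adding a point to $\omega$ multiplies $G$ by $e^\zeta$ with $|\zeta|\le2\delta$. Define a logarithm $g$ of $G$ by starting from a logarithm of $G(\varnothing)$ and summing these exponents. The order in which points are added is irrelevant: exchanging two consecutive points changes the sum by a multiple of $2\pi i$ of modulus at most $8\delta$. Hence $|g(\omega+u)-g(\omega)|\le2\delta$.

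Let $\tilde g=g(\eta\cap S)-\mathbf Eg(\eta\cap S)$. Its Doob martingale has increments bounded by $4\delta$, with conditional second moments at most $4\delta^2Q(S)$. Put $\kappa=64\delta^2k<0.002$. Then $\mathbf E|\tilde g|^2\le\kappa$. Also $\mathbf Ee^{2\operatorname{Re}\tilde g}\le e^{4\kappa}$, since $e^y\le1+y+y^2$ for $|y|\le1$. Therefore

$$\mathbf E|e^{\tilde g}-1|\le\mathbf E\,|\tilde g|(1+e^{\operatorname{Re}\tilde g})\le\sqrt\kappa\,(1+e^{2\kappa})\le\tfrac12 .$$

It follows that $\mathbf E|G(\eta\cap S)|\le3|\mathbf EG(\eta\cap S)|=3|\mathcal Z_n(f,Q)|$. So this event contributes at most $3\|h\|_\infty|\mathcal Z_n(f,Q)|$.

*The event $T>16k$.* Put $z(t)=\mathcal Z_n(f,Q_t)$. We claim that

$$|z(t)|\le e^{6\delta(t+1)}|z(0)|,\qquad 0\le t<n. \tag{6}$$

Let $t<t'\le n/2$ and $t'-t\le1$. In a sample from $Q_t$, the number $N$ of points in $S_{t'}$ is binomial with mean at most 2. Conditioning on these points and using (4), we get $z(t)=z(t')\mathbf Ee^\zeta$ with $|\zeta|\le2\delta N$. Now $|\mathbf Ee^\zeta-1|\le\mathbf Ee^{2\delta N}-1\le5\delta$, so $|z(t')|\le e^{6\delta}|z(t)|$. Iterating gives (6) for $t\le n/2$. For $t>n/2$, the first part of (4) shows that $|z(t)|$ and $|z(0)|$ are both within a factor $e^{\delta n}$ of $|e^{f(\varnothing)}|$, and (6) follows again.

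Given the $k$ nearest points, the others form a sample from $Q_T$. By (4) and (6), on $\{T>16k\}$ the conditional expectation of $e^f$ has modulus at most

$$e^{2\delta k}|z(T)|\le e^{T/16}|z(0)|.$$

By (2), $\mathbf E\,e^{T/16}1_{\{T>16k\}}\le2e^{-k}\le1$. This proves (5) for $n>16k$.

If $n\le16k$, the martingale argument applies directly with $g=f$ and $S$ the whole space, and it gives (5). □

The next lemma converts the absence of zeros into bounds on the cumulants $\kappa_r$. Its reflection argument comes from Michelen and Sahasrabudhe (2019); see also Dinh, Ghosh, Tran and Tran (2021). We prove the form that we need.

LEMMA 3. *Let $W$ have mean 0 and variance 1. Suppose that $\mathbf Ee^{tW}\le e^{At^2}$ for real $t$, and that $\mathbf Ee^{zW}\ne0$ for $|z|\le R$. Then*

$$|\kappa_r(W)|\le r!\,\big(C\log(2+A)/R\big)^{r-2},\qquad r\ge3 .$$

PROOF. Let $\psi(z)=\log\mathbf Ee^{zW}$ and $h(x,y)=\operatorname{Re}\psi(x+iy)$. Since $h\le AR^2$ on the disk, the Borel–Carathéodory inequality gives $|\psi''|\le C_1A$ for $|z|\le3R/4$. As $\psi'$ is real on the real axis, $|h_y|=|\operatorname{Im}\psi'|\le C_1A|y|$ there.

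Fix $0<t\le R/8$. On the rectangle $|x|\le R/2$, $0\le y\le t$, consider the harmonic function

$$h(x,y)-h(x,2t-y)+4C_1At^2\sin\Big(\frac{\pi(t-y)}{2t}\Big)\frac{\cosh(\pi x/2t)}{\cosh(\pi R/4t)} .$$

It vanishes on the top side. It is nonnegative on the bottom side, because $|\mathbf Ee^{(x+iy)W}|\le\mathbf Ee^{xW}$. It is nonnegative on the vertical sides, because $|h(x,y)-h(x,2t-y)|\le4C_1At(t-y)$. So it is nonnegative throughout. Divide by $t-y$ and let $y\uparrow t$. For $|x|\le R/4$ this gives

$$\operatorname{Im}\psi'(x+it)\ge-2\pi C_1A\,e^{-\pi R/8t}\,t .$$

The right side is at least $-t$ if $t\le\rho:=R/(C\log(2+A))$ and $C$ is large.

Thus $\psi'(z)+z=\sum_{j\ge1}b_jz^j$ has real coefficients and nonnegative imaginary part on the upper half of the circle $|z|=\rho$. Integrate this imaginary part against $\sin j\phi$ and use $|\sin j\phi|\le j\sin\phi$ on $[0,\pi]$. We get $|b_j|\rho^j\le jb_1\rho=2j\rho$. Finally, $\kappa_r=(r-1)!\,b_{r-1}$ for $r\ge3$. □

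LEMMA 4 [Saulis and Statulevičius (1991), Lemma 2.3 and Corollary 2.1]. *Let $W$ have mean 0 and variance 1, with $|\kappa_r(W)|\le r!\Delta^{2-r}$ for $r\ge3$. Then $\sup_x|\mathbf P\{W\le x\}-\Phi(x)|\le C/\Delta$. Moreover, for $0\le x\le c\Delta$,*

$$\frac{\mathbf P\{W>x\}}{1-\Phi(x)}=e^{O(x^3/\Delta)}\Big(1+O\Big(\frac{1+x}\Delta\Big)\Big),$$

*with absolute implied constants.*

PROOF OF THEOREM 1. We may assume that $\varepsilon$ is below a small absolute constant. Then $s\ge1/n$.

Put $b=\min(1,100\Lambda a)$. Let $m^\circ(w,\eta)$ be $1/k$ times the sum of the responses of the $k$ points of $\eta\cap B_w(b)$ nearest to $w$, or of all its points if there are fewer than $k$. Define $F^\circ$ as $F$, with $m^\circ$ in place of $m_n$. Let $s^\circ$ be its standard deviation and $W^\circ$ its standardization.

Adding $u$ to $\eta$ changes $m^\circ(w,\eta)$ by at most $(2/k)1_{\{u\in B_w(b)\}}$. By Lemma 1, this integrates to at most $L:=200\gamma\Lambda/n$. Condition (ii) also holds. Lemma 2 therefore gives

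$$\mathbf Ee^{zF^\circ}\ne0\qquad\text{for }|z|\le10^{-3}/(\sqrt kL).$$

The bounded difference inequality [McDiarmid (1989)] gives $\mathbf Ee^{t(F^\circ-\mathbf EF^\circ)}\le e^{nL^2t^2/2}$.

Next, $|m_n-m^\circ|\le1_{\{R_w>b\}}$. By (2) and $e^{\Lambda k}\ge n$,

$$\|F-F^\circ\|_2\le e^{-6\Lambda k}\le se^{-5\Lambda k}.$$

Hence $s/2\le s^\circ\le2s$ and $\|W-W^\circ\|_2\le2e^{-5\Lambda k}$.

By Lemma 3, $W^\circ$ satisfies the hypothesis of Lemma 4 with $1/\Delta=C\varepsilon$. This gives (a) and (b) for $W^\circ$. To pass to $W$, use

$$\mathbf P\{|W-W^\circ|>e^{-\Lambda k}\}\le4e^{-8\Lambda k}.$$

Since $s\le2\sqrt nL$, we have $\varepsilon\ge c\sqrt{k/n}\ge ce^{-\Lambda k}$. Also $1-\Phi(x)\ge ce^{-k}$ for $x\le\sqrt k$. So the shift $e^{-\Lambda k}$ and the exceptional probability are absorbed in both bounds. □

**3. Universal asymptotic normality.** Call a distribution *noisy* if $Y$ is bounded and $\mathbf P\{Y\ne m(X)\}>0$. Call $F_n$ *asymptotically normal* if $(F_n-\mathbf EF_n)/\sqrt{\operatorname{Var}F_n}$ converges in law to $\Phi$.

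THEOREM 2. *Assume* (1).

(a) *$J_n$ is asymptotically normal for every noisy distribution if and only if $k=O(\log n)$.*

(b) *For a given noisy distribution, $J_n$ is asymptotically normal whenever $k(\mathbf EJ_n)^2=o(\log(n/k))$. If $k(\mathbf EJ_n)^2$ is bounded, then $\operatorname{Var}J_n$ is of exact order $1/n$. If in addition $k\ge\log n$, the error of the normal approximation is $O(\sqrt{k/n})$.*

(c) *For every noisy distribution, $V_n$ is asymptotically normal with variance of exact order $1/n$. The error of approximation is $O(\sqrt{k/n})$ if $k\ge\log n$.*

(d) *$I_n$ is asymptotically normal for every noisy distribution if $k\log k=o(\sqrt n)$. This fails for some noisy distribution if $k/\sqrt n$ is unbounded.*

For the positive statements we scale $Y$ so that $|Y|\le1$. By Theorem 1, we only need to estimate variances. We begin with an upper bound.

LEMMA 5. *Suppose that $\varphi_w$ is jointly measurable and is a function of the observations in $B_w(\max(a,R_w))$. Then*

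$$\operatorname{Var}\int\varphi_w\,\nu(dw)\le Ca\Big(\int\mathbf E\varphi_w^4\,\nu(dw)\Big)^{1/2}.$$

PROOF. First let $\psi_w$ be a function of the observations in $B_w(b)$, where $b\le1/2$. Its $j$th Doob increment is $g_w(\xi_j)-\int g_w\,dP$, where $g_w$ depends on $\xi_1,\dots,\xi_{j-1}$ and vanishes outside $B_w(b)$. Since $(\int g_w\,dP)^2\le b\int g_w^2\,dP$, we have $\int g_w^2\,dP\le2\operatorname{Var}_Pg_w$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\Big(\int g_w(u)\,\nu(dw)\Big)^2\le\gamma b\int g_w(u)^2\,\nu(dw).$$

Taking expectations and summing over $j$ gives

$$\operatorname{Var}\int\psi_w\,d\nu\le2\gamma b\int\mathbf E\psi_w^2\,d\nu .$$

For $b>1/2$ this is immediate from the Cauchy–Schwarz inequality.

Now split $\varphi_w$ according to the events $\{R_w\le2a\}$ and $\{2^{l-1}a<R_w\le2^la\}$, $l\ge2$. The $l$th piece is a function of the observations in $B_w(2^la)$. By (2), for $l\ge2$ its second moment is at most $(\mathbf E\varphi_w^4)^{1/2}e^{-2^lk/32}$. Apply the last display to each piece and add the standard deviations. □

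Let $N_w$ count the observations in $B_w(a)$. These observations and the $k$ nearest neighbors form nested sets, which differ by $|N_w-k|$ elements. The fourth moment bound for independent sums thus gives $\mathbf E(m_n(w)-\mathbf Em_n(w))^4\le C/k^2$. Lemma 5, applied to $|m_n-m|-|\mathbf Em_n-m|$, yields

$$\operatorname{Var}J_n\le C/n. \tag{7}$$

For the lower bounds, fix a noisy distribution and put $e=Y-m(X)$. By countable additivity, there are $\alpha,\alpha',q>0$ such that

$$D=\big\{x:\ \mathbf P(\alpha\le e\le1.1\alpha\mid X=x)\ge q,\ \ \mathbf P(\alpha'\le-e\le1.1\alpha'\mid X=x)\ge q\big\}$$

has measure $p=\mu(D)>0$.

LEMMA 6. *Let $e_1,\dots,e_k$ be independent, with the conditional laws of $e$ at $x_1,\dots,x_k$, and put*

$$K(t)=\mathbf E\{e_1e_2\,|e_1+\dots+e_k+t|\}.$$

*Then $K(t)\ge0$ for all $t$. Suppose also that $x_1,x_2$ and at least $k/2$ of all the $x_i$ lie in $D$. Then, for large $k$ and $|t|\le ck$,*

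$$K(t)\ge ck^{-1/2}e^{-Ct^2/k}.$$

PROOF. Put $h_i(y)=\mathbf Ee_i1_{\{e_i>y\}}\ge0$. The zero bias identity $\mathbf Ee_if(e_i)=\int f'h_i$ [Goldstein and Reinert (1997)], applied twice, gives

$$K(t)=2\,\mathbf E(h_1*h_2)(-t-S),\qquad S=e_3+\dots+e_k .$$

This is nonnegative. Let $g=\alpha+\alpha'$. Under the additional assumptions, $h_1,h_2\ge q\min(\alpha,\alpha')$ on $(-\alpha',\alpha)$. So $h_1*h_2\ge c$ on a fixed interval of length $1.5g$. It suffices to bound $\mathbf P\{S\in I\}$ from below, where $I$ has length $1.5g$ and lies within $|t|+C$ of zero.

For $i\ge3$ with $x_i\in D$, generate $e_i$ as follows. With probability $2q$, draw one value from each of the two windows in the definition of $D$, and let a fair coin choose between them. Otherwise draw $e_i$ from the remaining part of its law. Condition on everything except the outcomes of the coins. With probability at least $1/2$, the number $N$ of coins is at least $qk/2$ and the conditional mean of $S$ is at most $C\sqrt k$ in absolute value. Assume this event.

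Start with all coins at their lower values and raise them one at a time, in uniformly random order. This produces values $S_0<\dots<S_N$ with steps in $[g,1.1g]$. The conditional probability that $S\in I$ is

$$\mathbf E\sum_{l=0}^N\binom Nl2^{-N}1_{\{S_l\in I\}}.$$

By Chebyshev's inequality for sampling without replacement, $|S_{\lfloor N/2\rfloor}|\le C\sqrt k$ with probability at least $1/2$. The steps are too short to jump over $I$. So on this event $S_l\in I$ for some $l$ with $|l-N/2|\le C(|t|+\sqrt k)\le N/4$. By Stirling's formula, the weight of this $l$ is at least $ck^{-1/2}e^{-Ct^2/k}$. □

LEMMA 7 (Lower bounds for the variance). *For a noisy distribution, under* (1) *and for large $n$,*

$$\operatorname{Var}J_n\ge\frac cn\,e^{-Ck(\mathbf EJ_n)^2},\qquad \operatorname{Var}I_n\ge\frac c{nk}.$$

PROOF. Let $\mathcal X$ denote the design $(X_i,Z_i)_{i\le n}$. Let $G$ be the set of queries $w$ such that at least $k/2$ of the neighbors of $w$ lie in $D$, $R_w\le2a$, and

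$$|\bar m_n(w)-m(x)|\le4\,\mathbf EJ_n/p .$$

This set depends only on $\mathcal X$. By Theorem 1 of Devroye, Györfi, Krzyżak and Lugosi (1994), $\mathbf EJ_n\to0$, and the fraction of neighbors in $D$ tends to $1_D$ in mean. Jensen's inequality gives $\mathbf E\int|\bar m_n-m|\,d\nu\le\mathbf EJ_n$. With (2) and Markov's inequality, we obtain $\mathbf E\nu(G)\ge p/2$ for large $n$.

If $X_i\in D$, let $A_i$ be the set of $w\in G$ that have $\xi_i$ among their $k$ neighbors. Otherwise let $A_i$ be empty. Then $\sum_i\nu(A_i)\ge k\nu(G)/2$. Put

$$O(w,w')=\#\{i:w,w'\in A_i\},\qquad \Pi=\{(w,w'):w'\in B_w(2a)\text{ or }w\in B_{w'}(2a)\}.$$

The set $\Pi$ has measure at most $4a$. If $w,w'\in A_i$ lie in the same part of the partition of Lemma 1 at $(X_i,Z_i)$, then $(w,w')\in\Pi$. Hence

$$\mathbf E\iint_\Pi O\,d\nu\,d\nu\ge\frac1\gamma\,\mathbf E\sum_i\nu(A_i)^2\ge\frac{k^2p^2}{16\gamma n}=cka .$$

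For large $k$, the Cauchy–Schwarz inequality now gives

$$\mathbf E\sum_{i\ne j}\nu(A_i\cap A_j)^2=\mathbf E\iint O(O-1)\,d\nu\,d\nu\ge\frac{(cka-4a)^2}{4a}\ge\frac{c'k^3}n. \tag{8}$$

Given $\mathcal X$, the products $e_ie_j$, $i<j$, are centered, orthogonal and bounded by 4. Bessel's inequality gives

$$\operatorname{Var}J_n\ge\frac1{16}\,\mathbf E\sum_{i<j}\big(\mathbf E(e_ie_jJ_n\mid\mathcal X)\big)^2 .$$

A query contributes zero to $\mathbf E(e_ie_jJ_n\mid\mathcal X)$ unless both $\xi_i$ and $\xi_j$ are among its neighbors. By Lemma 6, with $t=k(\bar m_n-m)$, every contribution is nonnegative, and each $w\in A_i\cap A_j$ contributes at least $ck^{-3/2}e^{-Ck(\mathbf EJ_n)^2}$. The first bound follows from (8).

For $I_n$, the contribution of a query with both neighbors is $2k^{-2}\mathbf E(e_i^2\mid\mathcal X)\mathbf E(e_j^2\mid\mathcal X)$. This is at least $c/k^2$ on $A_i\cap A_j$, and (8) gives the second bound. □

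PROOF OF THEOREM 2. Under (1), $\Lambda\le(n/k)^{o(1)}$. If $k(\mathbf EJ_n)^2=o(\log(n/k))$, Lemma 7 gives $n\operatorname{Var}J_n\ge(n/k)^{-o(1)}$. Then $\varepsilon\le(n/k)^{-1/2+o(1)}$ in Theorem 1. The rest of (b) follows from Lemma 7, (7) and Theorem 1.

Since $\mathbf EJ_n\to0$, (b) implies the sufficiency in (a). Since $\mathbf EV_n\le C/\sqrt k$, (b) applied to the responses $e_i$ gives (c). For the first part of (d), apply Theorem 1 to $I_n/4$. By Lemma 7,

$$\varepsilon\le C\Lambda\frac k{\sqrt n}\log(2+C\Lambda\sqrt k)\to0 .$$

It remains to construct the counterexamples. We work on a line. Let $n_j$ be a rapidly increasing subsequence, and let $a_j$ be the value of $k/n$ at $n_j$, with $\sum a_j\le1/4$. The distribution has three parts.

1. Mass $1/2$ is given to the Cantor law of $x=\sum_{i\ge1}3x_i4^{-i}$, where the digits $x_i\in\{0,1\}$ are fair and independent. Here $Y$ is $m(X)$ plus an independent random sign, with $m$ specified below.
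2. Atoms at $t_j=10+4^{-j}$ and $t_j'=10+1.1\cdot4^{-j}$ have mass $a_j/2$ each, with responses 0 and 1, respectively.
3. The remaining mass is placed at 10, with response 0.

Take $n=n_j$. If the subsequence grows fast enough, the following holds with probability tending to one. The Cantor set, the atom at 10 and each atom of index below $j$ contain at least $k$ observations. The atoms of index above $j$ contain none. The counts $N,N'$ at $t_j,t_j'$ are at most $k$.

On this event the errors at all atoms other than $t_j,t_j'$ are nonrandom. The absolute errors at these two are

$$E=\min(N',k-N)/k,\qquad E'=1-N'/k .$$

Both equal $1/2+O_P(k^{-1/2})$, and $E+E'=1-(N+N'-k)_+/k$. Also $E^2+E'^2=E+E'-1/2+O_P(1/k)$. So the atoms contribute

$$\text{constant}-\frac{(N+N'-k)_+}{2n}+O_P(1/n)$$

to either $J_n$ or $I_n$. Moreover $(N+N'-k)/\sqrt k$ converges in law to a standard normal variable $\zeta$.

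We will make the contribution of the Cantor set a constant plus $o_P(\sqrt k/n)$. The error, centered and multiplied by $n/\sqrt k$, then converges along $n_j$ to $-\zeta_+/2$. By the convergence of types theorem, it is not asymptotically normal.

For (d), choose $n_j$ with $k^2/n\to\infty$, and let $m=0$ on the Cantor set. Let $\varphi_w=m_n(w)^2$ if $w$ and all its neighbors lie in the Cantor part, and $\varphi_w=0$ otherwise. Then $\mathbf E\varphi_w^4\le C/k^4$. By Lemma 5, $\operatorname{Var}\int\varphi_w\,d\nu\le C/(nk)=o(k/n^2)$, as required.

For (a), suppose that $k/\log n$ is unbounded. On the Cantor set take

$$m(x)=\sum_{i\ge1}4^{-i}(-1)^{x_{p_i}},$$

where $n_1,p_1,n_2,p_2,\dots$ are chosen in this order. Choose $n=n_j$ so that $k\ge64\cdot16^j\log n$, and so that, with probability at least $1-1/j$, every cylinder fixing the first $p_{j-1}$ digits contains $k$ observations. On this event all neighbors of a Cantor point share its first $p_{j-1}$ digits. Therefore $m_n-m=A-r$, where

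$$r(x)=\sum_{i\ge j}4^{-i}(-1)^{x_{p_i}}$$

and $A$ is the average of $r(X_i)+e_i$ over the neighbors. Note that $|r|\ge\frac23 4^{-j}$ and $\operatorname{sgn}r=(-1)^{x_{p_j}}$.

Define $A^*$ as $A$, but select the neighbors among the Cantor observations using only the first $p_j-1$ digits of the query and the data. Distance ties have probability zero under the Cantor law. So we can choose $p_j$ so large that, for a random query, the two sets of neighbors differ with probability at most $n^{-2}$.

Given the retained digits, the terms of $A^*$ are independent, symmetric and bounded by 2. Hoeffding's inequality gives

$$\mathbf P\{|A^*|>4^{-j}/2\}\le2e^{-k16^{-j}/32}\le2n^{-2}.$$

Outside this event, $|A^*-r|=|r|-A^*\operatorname{sgn}r$. The integral of $A^*\operatorname{sgn}r$ over the Cantor set is exactly zero, since $A^*$ does not depend on the digit $x_{p_j}$ of the query. Hence the Cantor set contributes a constant plus $O_P(n^{-2})$ to $J_n$. These bounds do not depend on the later choices $p_{j+1},p_{j+2},\dots$, so the construction is complete. □

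**4. The limiting variance.** Let $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$, let $B$ be the unit ball of $\mathbb R^d$, and put $\rho(t)=|B\cap(B+t)|/|B|$. For standard jointly normal variables $\zeta_0,\zeta_t$ with correlation $\rho(t)$, define

$$\tau_d(b)=\frac1{|B|}\int_{\mathbb R^d}\operatorname{Cov}(|\zeta_0+b|,|\zeta_t+b|)\,dt,\qquad \tau_d(\pm\infty)=1 .$$

The Hermite expansion shows that $0<\tau_d\le1$. For example, $\tau_1(0)=3/2-4/\pi$.

THEOREM 3. *Assume* (1), *let $Y$ be bounded, and let $\mu$ have a density. Suppose that $m$ is continuous $\mu$-almost everywhere, and that $\beta_n:=\sqrt k(\mathbf Em_n-m)$ converges in $\mu$-measure to a function $\beta$ with values in $[-\infty,\infty]$. Then $\sqrt n(J_n-\mathbf EJ_n)$ converges to the centered normal law with variance*

$$\int_{\{\sigma>0\}}\sigma^2\,\tau_d(\beta/\sigma)\,d\mu .$$

*For every density and every $m$, continuous or not, $\sqrt n(V_n-\mathbf EV_n)$ converges to the centered normal law with variance $\tau_d(0)\,\mathbf E(Y-m(X))^2$.*

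REMARK 4 (Dimension). These variances never exceed $\mathbf E(Y-m(X))^2$. The covering constant, which is exponential in $d$ and governs the inequality of Devroye, Györfi, Krzyżak and Lugosi (1994), disappears in the limit.

PROOF. The last assertion is the first one applied to the responses $e_i$. By Theorem 1, it suffices to find the limit of $n\operatorname{Var}J_n$. Since there are no ties, we write $x$ for $w$. Put

$$A_x=k^{-1/2}\sum_ie_i1_{\{X_i\in B_x(a)\}},\qquad H_x=|A_x+\beta_n(x)|-|\beta_n(x)| .$$

Let $\omega_x$ be the supremum of $|m-m(x)|$ on $B_x(2a)$. It is bounded and tends to zero for $\mu$-almost all $x$. Write $Y_i-m(x)=e_i+(m(X_i)-m(x))$, and replace the $k$ neighbors by the observations in $B_x(a)$. This alters $|N_x-k|$ terms. Fourth moment bounds and (2) give

$$\big\|\sqrt k(m_n(x)-\mathbf Em_n(x))-A_x\big\|_4\le C(k^{-1/4}+\omega_x).$$

By Lemma 5 and (7),

$$n\operatorname{Var}J_n=a^{-1}\operatorname{Var}\int H_x\,\mu(dx)+o(1).$$

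Put $\Gamma(x,x')=a^{-1}\int_{B_x(a)\cap B_{x'}(a)}\sigma^2d\mu$, and let $(G_x)$ be centered Gaussian with covariance $\Gamma$. Given $\mathcal X$, the covariance of $A_x$ and $A_{x'}$ differs from $\Gamma(x,x')$ by $O(k^{-1/2})$ in $L_2$. The summands of $A_x$ are $O(k^{-1/2})$, and each moment of $A_x$ is uniformly bounded. The functions $y\mapsto|y+b|-|b|$ are 1-Lipschitz and vanish at zero. Lindeberg's theorem therefore gives, uniformly in $x,x'$, that $\|\mathbf E(H_x\mid\mathcal X)-\mathbf EH_x\|_4\to0$ and

$$\mathbf E\operatorname{Cov}(H_x,H_{x'}\mid\mathcal X)=\operatorname{Cov}\big(|G_x+\beta_n(x)|,|G_{x'}+\beta_n(x')|\big)+o(1). \tag{9}$$

By the first fact and Lemma 5, $\mathbf E(\int H_x\,d\mu\mid\mathcal X)$ has variance $o(a)$.

Given $\mathcal X$ and the sum of the terms common to $A_x$ and $A_{x'}$, the variables $H_x,H_{x'}$ are independent, and their conditional means are 1-Lipschitz functions of that sum. So the left side of (9) equals $r_n(x,x')\Gamma(x,x')$ with $|r_n|\le1$. By Fubini's theorem,

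$$n\operatorname{Var}J_n=\int\sigma^2(v)\iint r_n(x,x')\,\pi_v(dx)\,\pi_v(dx')\,\mu(dv)+o(1), \tag{10}$$

where $\pi_v(dx)=a^{-1}1_{\{v\in B_x(a)\}}\mu(dx)$ has mass at most $\gamma$.

Let $f$ be the density. Fix a Lebesgue point $v$ of $f$, $f\sigma^2$ and $\arctan\beta$, with $f(v)\sigma(v)>0$. Define $h$ by $f(v)|B|h^d=a$, and write $x=v+ht$, $x'=v+ht'$. Uniformly for bounded $t,t'$,

$$U_x(v)/a\to\|t\|^d,\qquad \Gamma(x,x')\to\sigma^2(v)\rho(t-t').$$

Also $U_x(v)$ is nondecreasing as $x$ moves away from $v$ along a ray. It follows that $\pi_v$, in the variable $t$, converges in total variation to the uniform law on $B$.

The $x$-marginal of $\mu(dv)\pi_v(dx)$ is $\mu$. So under this measure $\arctan\beta_n(x)-\arctan\beta(v)\to0$ in probability. Using (9) and bounded convergence, we may replace $r_n(x,x')$ in (10) by

$$\operatorname{Cov}(|\zeta_0+b|,|\zeta_{t-t'}+b|)\big/\rho(t-t'),\qquad b=\beta(v)/\sigma(v),$$

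which is interpreted as 1 when $b$ is infinite. The difference of two independent uniform points of $B$ has density $\rho/|B|$, so this ratio has mean $\tau_d(b)$. The theorem follows. □
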